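# Affinity Measures Detect Twins: A Short Proof That They Outperform 1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Velingker, Sinop, Ktena, Veličković and Gollapudi proved that message passing networks become strictly more powerful than the 1-Weisfeiler-Lehman test when they are given effective resistances, hitting times or resistive embeddings. Their proof rests on five exact resistance values in an eight-node graph. In this paper, we give a self-contained proof in which no electrical network is solved. Expanding one square shows that, in a regular graph, the resistance of an edge reveals whether its endpoints have the same closed neighborhood. One message passing step then separates nodes of a connected regular graph on seven nodes, and also separates two connected graphs that the test confuses. We also shorten the proof of the same authors' approximation bound for hitting times.

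## 1 Introduction

Message passing neural networks (MPNNs) [5] compute the representation of a node by repeatedly aggregating information from its neighbors. Without additional features, they distinguish no more than the 1-Weisfeiler-Lehman (1-WL) test does [6, 13]. In particular, all nodes of an unlabeled regular graph look alike to them.

Velingker et al. [10] addressed this limitation by supplying the network with *affinity measures* derived from random walks. Their main expressivity result (Theorem 3.7 of the June 2022 version) says that each of three such measures takes MPNNs strictly beyond 1-WL. The proof uses a cubic graph with edge resistances $2/3$, $15/28$, $4/7$, $185/336$ and $209/336$. Checking these values means solving Laplacian systems, and this work is left to the reader.

**Contributions:** We replace that computation with a one-line identity, equation (2) below. The resulting proof covers all three measures. It works on connected, unweighted, unlabeled graphs, at both the node level and the graph level. It uses only the positive definiteness of the Laplacian on vectors with sum zero, together with conditioning on the first step of a random walk.

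As a by-product, we obtain a short proof of the other theorem in the body of [10], on approximating hitting times, with half the error bound stated there.

## 2 Related Work

The theorem and the outline of its proof come from Velingker et al. [10]: exhibit a regular graph whose nodes are separated by resistances, and then recover resistances from the other two measures. We change the graph and the reason for the separation.

Two other short routes to a separation are known. The first is the folklore comparison of a hexagon with two triangles, whose edge resistances are $5/6$ and $2/3$ by the series and parallel laws. It uses a disconnected graph, so it does not recover what [10] establishes, namely a separation within one connected graph. The second combines the 1-WL-equivalent graphs of Zhang et al. [15], with and without cut edges, with the fact that cut edges are exactly the edges of resistance one (see Black et al. [1]). Both routes import facts about electrical networks, whereas the proof below imports none.

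Flora et al. [4] extend the resistance case of the theorem to all $k$-harmonic distances. We have not examined the proof in their appendix, so our comparison does not cover it.

The facts that we derive along the way have earlier sources.

- The lower bound $2/(d+1)$ on the resistance of an edge in a $d$-regular graph is due to Coppersmith, Feige and Shearer [3]. Its equality case appears in Yang [14, Lemma 3.4], proved by Rayleigh's shorting method, and in Pan et al. [7, Lemma 2.1], proved by Cauchy–Schwarz estimates on currents. Equation (2) gives the bound and its equality case together.
- Lemma 3.1 and its use for commute times follow Chandra et al. [2].
- Our seven-node graph is the complement of the disjoint union of a triangle and a square, a standard example on which 1-WL fails.
- Random projection of resistive embeddings is due to Spielman and Srivastava [8]. Lemma 4.1 is derived in [10] from a formula of Tetali [9], and its averaged form appears in Xia et al. [12, Lemma 3.2].

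Our contribution is the short argument, and we do not claim these facts as new.

## 3 Affinity Measures and Expressive Power

Graphs are finite, simple, undirected and connected, with at least two nodes and positive edge weights. Let $A$ be the weighted adjacency matrix, $d_u$ the weighted degree of $u$, and $M$ the total edge weight. Put $\pi_u=d_u/2M$, and write $\mathbf 1_u$ and $\mathbf 1_S$ for the indicator vectors of a node and of a set.

The Laplacian is $L=\operatorname{diag}(d_u)-A=B^TCB$, where $B$ is a signed edge-node incidence matrix and $C$ is the diagonal matrix of edge weights. Since $z^TLz=\sum_{uv\in E}A_{uv}(z_u-z_v)^2$, the Laplacian is positive definite on the space of vectors with sum zero. On this space the pseudoinverse $L^\dagger$ is its inverse, and is positive definite as well.

### 3.1 Random Walks and Hitting Times

The random walk moves from $u$ to $w$ with probability $A_{uw}/d_u$. The *hitting time* $H_{uv}$ is the expected number of steps that it needs to reach $v$ from $u$, so $H_{vv}=0$. Let $h_v$ be the vector $(H_{uv})_{u\in V}$.

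**Lemma 3.1.** $Lh_v=2M(\pi-\mathbf 1_v)$.

*Proof.* For $u\ne v$, conditioning on the first step gives $H_{uv}=1+\sum_w A_{uw}H_{wv}/d_u$, that is, $(Lh_v)_u=d_u$. The two sides therefore agree away from $v$. Both have sum zero, so they also agree at $v$. ∎

### 3.2 Effective Resistance and Resistive Embeddings

Let $x=\mathbf 1_u-\mathbf 1_v$. As in [10], the *effective resistance* and the *resistive embedding* are
$$\mathsf{Res}(u,v)=x^TL^\dagger x,\qquad \mathbf r_v=C^{1/2}BL^\dagger\mathbf 1_v .$$

**Lemma 3.2.** $\displaystyle \|\mathbf r_u-\mathbf r_v\|^2=\mathsf{Res}(u,v)=\frac{H_{uv}+H_{vu}}{2M}$.

*Proof.* The vectors $\mathbf r_v$ have Gram matrix $L^\dagger LL^\dagger=L^\dagger$, which gives the first equality. By Lemma 3.1, $L(h_v-h_u)=2Mx$. Multiplying by $x^TL^\dagger$ gives $H_{uv}+H_{vu}=x^T(h_v-h_u)=2M\,\mathsf{Res}(u,v)$. ∎

### 3.3 MPNNs with Affinity Features

An MPNN updates node states by the rule
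$$s_u^{(t+1)}=\phi_t\Big(s_u^{(t)},\ \sum_{v\sim u}\psi_t\big(s_u^{(t)},s_v^{(t)},e_{uv}\big)\Big),\tag{1}$$
where $s_u^{(0)}$ and $e_{uv}$ are the input node and edge features. A graph is represented by the sum of its final states. Following [10], we append one of the following to the input:

- (a) the edge feature $\mathsf{Res}(u,v)$;
- (b) the edge feature $(H_{uv},H_{vu})$;
- (c) the node feature $\mathbf r_u$, or the edge feature $\mathbf r_u-\mathbf r_v$.

We may choose $\phi_t$ and $\psi_t$ freely. On given inputs they are evaluated at finitely many points, where a ReLU multilayer perceptron can match any function exactly.

The 1-WL test starts from the node labels. It repeatedly replaces the color of each node by the pair consisting of that color and the multiset of neighboring colors. A class of networks is *strictly more powerful* than 1-WL if every pair of nodes or graphs separated by the test is separated by some network in the class, and the converse fails.

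**Theorem 3.3.** *For each of the features (a), (b) and (c), MPNNs with that feature are strictly more powerful than 1-WL. Moreover, a single message passing step separates two nodes of one connected graph, as well as two connected graphs, that 1-WL does not separate.*

*Proof.* A network can ignore the added features and simulate 1-WL: it sends one-hot encodings of the colors, whose sum records the multiset of neighboring colors. It remains to prove strictness.

Let $G$ be the complete bipartite graph between $\{1,2,3\}$ and $\{4,5,6,7\}$, together with the edges $45$ and $67$. All weights are one. The closed neighborhoods $N[u]=\{u\}\cup\{v:v\sim u\}$ are as follows.

| Node $u$ | $N[u]$ |
|---|---|
| $1,2,3$ | $\{u,4,5,6,7\}$ |
| $4,5$ | $\{1,2,3,4,5\}$ |
| $6,7$ | $\{1,2,3,6,7\}$ |

Call distinct nodes *twins* if their closed neighborhoods are equal. The only twins in $G$ are $4,5$ and $6,7$. Let $G'$ be the unweighted graph on $\mathbb Z_7$ that joins $i$ to $i\pm1$ and $i\pm2$. Its closed neighborhoods are seven different arcs, so it has no twins. Both graphs are connected and 4-regular, so 1-WL gives all fourteen nodes the same color in every round.

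Take an edge $uv$ in either graph, and set
$$x=\mathbf 1_u-\mathbf 1_v,\qquad y=\mathbf 1_{N[u]}-\mathbf 1_{N[v]}.$$
Both vectors have sum zero. Since $L\mathbf 1_u=5\cdot\mathbf 1_u-\mathbf 1_{N[u]}$, we have $5x=Lx+y$. Since $y$ vanishes at $u$ and $v$, we have $x^Ty=0$, and hence $x^TLx=5x^Tx=10$. Therefore
$$25\,\mathsf{Res}(u,v)=(Lx+y)^TL^\dagger(Lx+y)=10+y^TL^\dagger y.\tag{2}$$
By positive definiteness, $\mathsf{Res}(u,v)=2/5$ exactly when $y=0$, that is, when $u$ and $v$ are twins.

Now send the message $1$ along edges of resistance $2/5$, and $0$ along all other edges. By Lemma 3.2, with $M=14$ in both graphs, this message is a function of any one of the features (a), (b) and (c). The sum received by a node is its number of twins. In $G$, node $1$ receives $0$ and node $4$ receives $1$. The total over all nodes is $4$ in $G$ and $0$ in $G'$. ∎

In case (c), the message depends only on $\|\mathbf r_u-\mathbf r_v\|$. The separation is therefore unaffected by rotations of the embedding.

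**Remark 3.4.** In case (b), the hitting time in either single direction already suffices. Also, no regular graph with fewer than seven nodes contains two nodes that a permutation-equivariant method can separate. The theorem needs neither fact, and both are proved in Appendix A.

## 4 Efficient Approximation of Hitting Times

Lemma 3.1 also shortens the proof of Theorem 4.4 of [10]. We return to an arbitrary connected weighted graph on $n$ nodes, and put $\mathbf p=\sum_u\pi_u\mathbf r_u$ and $H_{\max}=\max_{u,v}H_{uv}$.

**Lemma 4.1.** $H_{uv}=2M\langle\mathbf r_v-\mathbf r_u,\ \mathbf r_v-\mathbf p\rangle$.

*Proof.* Multiply Lemma 3.1 by $(\mathbf 1_u-\mathbf 1_v)^TL^\dagger$, and use that $L^\dagger$ is the Gram matrix of the embedding. ∎

Let $\Pi$ be a $k\times|E|$ matrix with independent $\mathcal N(0,1/k)$ entries. The estimator of [10] is
$$\widehat H_{uv}=2M\big\langle\Pi(\mathbf r_v-\mathbf r_u),\ \Pi(\mathbf r_v-\mathbf p)\big\rangle .$$
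We use the standard chi-squared tail bound [11, Chapter 2]: for a fixed vector $z$ and $0<\epsilon<1$,
$$\Pr\Big[\,\big|\|\Pi z\|^2-\|z\|^2\big|>\epsilon\|z\|^2\Big]\le 2e^{-k\epsilon^2/8}.\tag{3}$$

**Theorem 4.2.** *Let $0<\epsilon,\delta<1$ and $k\ge 8\epsilon^{-2}\ln(4n^2/\delta)$. With probability at least $1-\delta$, all pairs $u,v$ satisfy*
$$|\widehat H_{uv}-H_{uv}|\le\tfrac32\,\epsilon H_{\max}.$$

*Proof.* For each pair, let $X=\sqrt{2M}(\mathbf r_v-\mathbf r_u)$ and $Y=\sqrt{2M}(\mathbf r_v-\mathbf p)$. Lemma 3.2 gives $\|X\|^2=H_{uv}+H_{vu}\le2H_{\max}$. Averaging Lemma 4.1 over $u$ with weights $\pi_u$ gives $\|Y\|^2=\sum_u\pi_uH_{uv}\le H_{\max}$.

There are at most $2n^2$ vectors $X\pm Y$. By (3) and a union bound, with probability at least $1-\delta$ the map $\Pi$ preserves all their squared norms up to a factor $1\pm\epsilon$. On this event, the identity $4\langle X,Y\rangle=\|X+Y\|^2-\|X-Y\|^2$ gives
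$$|\widehat H_{uv}-H_{uv}|\le\tfrac\epsilon4\big(\|X+Y\|^2+\|X-Y\|^2\big)=\tfrac\epsilon2\big(\|X\|^2+\|Y\|^2\big)\le\tfrac32\,\epsilon H_{\max}.\qquad∎$$

## 5 Conclusions

Affinity features outperform 1-WL because they recognize twins in regular graphs, which 1-WL cannot do. The degree four plays no special role. In any connected unweighted $d$-regular graph, the expansion behind (2) gives $(d+1)^2\,\mathsf{Res}(u,v)=2(d+1)+y^TL^\dagger y$ on every edge. Every such graph in which some but not all nodes have a twin therefore witnesses the separation.

## References

[1] M. Black, Z. Wan, G. Mishne, A. Nayyeri and Y. Wang. Comparing graph transformers via positional encodings. ICML, 2024. arXiv:2402.14202.

[2] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity* 6, 1996.

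[3] D. Coppersmith, U. Feige and J. Shearer. Random walks on regular and irregular graphs. *SIAM Journal on Discrete Mathematics* 9, 1996.

[4] J. Flora, M. Black, W.-K. Wong and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. ICML, 2026. arXiv:2606.13671.

[5] J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals and G. E. Dahl. Neural message passing for quantum chemistry. ICML, 2017.

[6] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.

[7] X.-F. Pan, X.-Y. Liu and Z.-M. Hong. A proof of the resistance diameter conjecture for line graphs. arXiv:2609.15133, 2026.

[8] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing* 40, 2011.

[9] P. Tetali. Random walks and the effective resistance of networks. *Journal of Theoretical Probability* 4, 1991.

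[10] A. Velingker, A. K. Sinop, I. Ktena, P. Veličković and S. Gollapudi. Affinity-aware graph networks. arXiv:2206.11941, 2022; NeurIPS, 2023.

[11] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[12] H. Xia, W. Xu, Z. Zhang and Z. Zhang. Means of hitting times for random walks on graphs: Connections, computation, and optimization. arXiv:2412.11160, 2024.

[13] K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[14] Y. Yang. Further results on the global cyclicity index of graphs. arXiv:1303.0369, 2013.

[15] B. Zhang, S. Luo, L. Wang and D. He. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023. arXiv:2301.09505.

## A Deferred Proofs

We prove the two claims of Remark 3.4.

**One direction suffices.** Work in $G$. By coordinate $v$ of Lemma 3.1, the hitting times into any node $v$ from its four neighbors sum to $2M-d_v=24$. The automorphisms fixing a node $v\in\{1,2,3\}$ act transitively on its neighbors. Hence the four incoming times at such a node all equal $6$, and its four outgoing times equal one another.

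Swapping $4$ and $5$ is an automorphism, so Lemma 3.2 gives $H_{45}=H_{54}=28/5$. At node $4$, the incoming times therefore have mean $6$ and include $28/5$, while the outgoing times are $6,6,6,28/5$. In either direction, node $1$ sees four equal values and node $4$ does not. Summing one-hot encodings of the values separates these nodes.

Since $G'$ is vertex-transitive, all its nodes receive the same sum. Counting the nodes that receive the same sum as node $1$ of $G$ thus gives $0$ or $7$ in $G'$, and a number strictly between these in $G$. ∎

**Seven nodes are needed.** If a regular graph has at most six nodes, then it or its complement has degree at most two. That graph is edgeless, a perfect matching, a cycle or two disjoint triangles. All of these are vertex-transitive, and so are their complements. A permutation-equivariant method therefore gives every node the same output. ∎
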